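# Sharp Nonsingularity Conditions for the Fischer–Burmeister System of Semidefinite Programs and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** At every Karush–Kuhn–Tucker (KKT) point of a nonlinear semidefinite program with $C^2$ data, we prove that four properties are equivalent: strong regularity, local Lipschitz invertibility of the Fischer–Burmeister (FB) system, nonsingularity of its Clarke Jacobian, and nonsingularity of its B-subdifferential. Neither local optimality nor a constraint qualification is assumed. For KKT systems of semidefinite variational inequalities, the answer depends on the largest dimension $\delta$ in which strict complementarity fails in a single block. The equivalence holds if $\delta\le1$, and for monotone problems if $\delta\le3$. Both bounds are best possible. In particular, a monotone semidefinite linear complementarity problem of order four can have a strongly regular solution at which the B-subdifferential of the FB system contains a singular element.

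**Key words.** semidefinite programming, variational inequality, FB system, B-subdifferential, Clarke's Jacobian, strong regularity

**AMS subject classifications.** 90C22, 90C31, 90C33, 49J52

## 1. Introduction

Let $\mathbb X$ be a Euclidean space. Let $\mathbb S=\mathbb S^{n_1}\times\dots\times\mathbb S^{n_J}$ be a space of block diagonal real symmetric matrices, with positive semidefinite cone $\mathbb S_+$. We study the nonlinear semidefinite program (NLSDP)

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\in\mathbb S_+, \tag{1}$$

with $C^2$ data $f:\mathbb X\to\mathbb R$, $h:\mathbb X\to\mathbb R^m$ and $g:\mathbb X\to\mathbb S$. Put $\mathcal C:=\{(X,Y)\in\mathbb S_+\times\mathbb S_+:\langle X,Y\rangle=0\}$ and $F=\nabla f$. The KKT system of (1) reads

$$L(x,\mu,Y):=F(x)+\mathcal Jh(x)^*\mu-\mathcal Jg(x)^*Y=0,\qquad h(x)=0,\qquad (g(x),Y)\in\mathcal C. \tag{2}$$

We allow $F:\mathbb X\to\mathbb X$ to be any $C^1$ mapping, so that (2) also covers variational inequalities and semidefinite complementarity problems.

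Let $\Pi$ be the projection onto $\mathbb S_+$, and let $C(X,Y):=(X^2+Y^2)^{1/2}$. The FB function and the natural residual (NR) function,

$$\Phi(X,Y):=X+Y-C(X,Y),\qquad \Phi_{\rm NR}(X,Y):=X-\Pi(X-Y),$$

both have zero set $\mathcal C$. Hence (2) is equivalent to the FB system

$$E(x,\mu,Y):=\big(L(x,\mu,Y),\ h(x),\ \Phi(g(x),Y)\big)=0.$$

Replacing $\Phi$ by $\Phi_{\rm NR}$ gives the NR mapping $E_{\rm NR}$. At a solution $\bar w=(\bar x,\bar\mu,\bar Y)$ of (2) we compare four conditions.

- **(C)** Every element of Clarke's Jacobian $\partial E(\bar w)$ is nonsingular.
- **(H)** $E$ is a locally Lipschitz homeomorphism near $\bar w$, that is, it has a Lipschitz local inverse.
- **(B)** Every element of the B-subdifferential $\partial_BE(\bar w)$ is nonsingular.
- **(S)** $\bar w$ is a strongly regular solution, in the sense of Robinson [22], of
$$0\in\big(L(x,\mu,Y),h(x),g(x)\big)+\{0\}\times\{0\}\times\mathcal N_{\mathbb S_+}(Y). \tag{3}$$

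In the polyhedral case, where all $n_j=1$, Facchinei, Fischer and Kanzow [7] proved that (C) and (S) are equivalent for arbitrary $F$. Izmailov and Kurennoy [12] charted the relations with other regularity conditions in that case, including (B).

For (1), Sun [23] characterized (S) through $\partial E_{\rm NR}$ and through second order conditions, at local minimizers satisfying Robinson's constraint qualification. Under the same hypotheses, Bi, Pan and Chen [3, Theorem 4.1] proved the equivalence of (C) and (S) for the reformulation of (1) with a slack variable. For (1) itself, their implication from (C) to (S) also assumes that $\mathcal Jg(\bar x)$ is onto [3, Theorem 4.2]. A second order cone analogue appears in [18]. For linear semidefinite programs, the B-subdifferential was treated by Chan and Sun [4] for the NR system and by Han, Bi and Pan [11] for the FB system.

More recently, (S) was shown to be equivalent to the Aubin property, first at local minimizers of (1) [5] and then, by Ma and Sun [15], for generalized equations over $C^2$-cone reducible sets. Weaker regularity conditions for the NR system are developed in [2, 8]. These results do not decide whether the FB Jacobians are nonsingular. Two questions therefore remain. Which hypotheses of [3] are needed? Does the equivalence hold for arbitrary $F$, as it does in [7]?

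We answer both. Put $\bar X=g(\bar x)$ and define the *defect*

$$\delta:=\max_{1\le j\le J}\dim\ker(\bar X^{(j)}+\bar Y^{(j)}),$$

where the superscript selects the $j$th block. Theorem 4.1 shows that (C) $\Rightarrow$ (H) $\Leftrightarrow$ (B) $\Rightarrow$ (S) at every solution of (2). Together with Theorem 4.2, it gives the following classification.

| Class of problems | The four conditions are equivalent throughout the class |
|---|---|
| $\mathcal JF(\bar x)$ self-adjoint, in particular (1) | for every $\delta$ |
| monotone: $\langle d,\mathcal J_xL(\bar w)d\rangle\ge0$ for all $d$ | if and only if $\delta\le3$ |
| arbitrary $F$ | if and only if $\delta\le1$ |

The first row removes local optimality, the constraint qualification, the slack variable and the surjectivity assumption from the FB characterization in [3]. It also adds (B) and (H) to it. The other rows give its exact range of validity beyond optimization. In our monotone counterexample $\partial E_{\rm NR}(\bar w)$ is nonsingular, so the agreement between the FB and NR systems found in [3] fails there as well.

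Throughout, $\mathcal J$ denotes the derivative and $\mathcal L_X(G):=XG+GX$. Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_2$ is the operator norm. The submatrix of $G$ with rows in $\alpha$ and columns in $\beta$ is $G_{\alpha\beta}$.

## 2. Preliminary results

For a locally Lipschitz mapping $\Xi$, the set $\partial_B\Xi(w)$ consists of all limits of derivatives at points tending to $w$, and $\partial\Xi(w)$ is its convex hull. The function $\Phi$ is globally Lipschitz and strongly semismooth [24]. Where $C=C(X,Y)\succ0$, it is $C^1$ and

$$\mathcal J\Phi(X,Y)(G,H)=\mathcal L_C^{-1}\big(\mathcal L_{C-X}G+\mathcal L_{C-Y}H\big). \tag{4}$$

We use two further published results.

**Lemma 2.1** ([3, Proposition 2.2]). *Let $X,Y,Z\in\mathbb S^r$ with $Z\succ0$ and $Z^2\succeq X^2+Y^2$. Then $\mathcal A_{X,Y,Z}(G,H):=\mathcal L_Z^{-1}(\mathcal L_XG+\mathcal L_YH)$ satisfies $\|\mathcal A_{X,Y,Z}(G,H)\|^2\le\|G\|^2+\|H\|^2$.*

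We write $\mathfrak A_r$ for the closure of the set of these operators.

**Lemma 2.2** ([9], [19, Theorem 6]). *Let $\Xi:\mathbb R^N\to\mathbb R^N$ be semismooth near an isolated zero $w$. Suppose that its topological index at $w$ is $\pm1$ and equals $\operatorname{sgn}\det V$ for every $V\in\partial_B\Xi(w)$. Then $\Xi$ is a locally Lipschitz homeomorphism near $w$.*

Our analysis compares the two closed cones

$$\mathcal P:=\operatorname{cl}(\mathcal C-\mathcal C),\qquad \mathcal K:=\bigcup_{\mathcal W\in\partial_B\Phi(0,0)}\ker\mathcal W .$$

The first will govern (S), and the second will obstruct (B). Each is the product of the corresponding cones of the blocks. We use the symbols $\mathcal C,\mathcal P,\mathcal K$ for all block sizes.

The next lemma relates (4) to the linearized complementarity equation of Alizadeh, Haeberly and Overton [1], on the region studied by Monteiro and Pang [16].

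**Lemma 2.3.** (a) *If $Z\succ0$ and $Z^2\succeq X^2+Y^2$, then $P=Z-Y$ and $Q=Z-X$ satisfy $P,Q\succeq0$, $PQ+QP\succeq0$ and $P+Q\succeq Z/2$.*

(b) *If $P,Q\succ0$, $PQ+QP\succeq0$ and $\mathcal L_QG+\mathcal L_PH=0$, then $(G,H)\in\mathcal K$.*

*Proof.* (a) The square root is operator monotone and $(X+Y)^2\preceq2Z^2$. Hence $X\preceq Z$, $Y\preceq Z$ and $X+Y\preceq\sqrt2Z$. Moreover,
$$PQ+QP=(Z-X-Y)^2+Z^2-X^2-Y^2\succeq0 .$$

(b) Put $R=(PQ+QP)^{1/2}$, $X=P+R$ and $Y=Q+R$. Squaring shows that $C(X,Y)=P+Q+R$, so $\mathcal J\Phi(X,Y)(G,H)=0$ by (4). By positive homogeneity, $\mathcal J\Phi(X,Y)\in\partial_B\Phi(0,0)$. ∎

**Lemma 2.4.** (a) *The pairs $(0,H)$ and $(G,-tG)$ with $t\ge0$ belong to $\mathcal P$.*

(b) *If $(G,H)\in\mathcal P$, then $(G,H)\in\mathcal K$ and all eigenvalues of $GH$ lie in $(-\infty,0]$.*

*Proof.* (a) Put $G_\pm=\Pi(\pm G)$. Then $(G,-tG)=(G_+,tG_-)-(G_-,tG_+)$. Likewise $(0,H)=(0,H_+)-(0,H_-)$.

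(b) Both conclusions are preserved under limits. By simultaneous diagonalization, each point of $\mathcal C$ is the limit as $\varepsilon\downarrow0$ of pairs $(X_\varepsilon,\varepsilon^2X_\varepsilon^{-1})$ with $X_\varepsilon\succ0$. So we may assume
$$G=X_1-X_2,\qquad H=\varepsilon^2(X_1^{-1}-X_2^{-1}),\qquad X_1,X_2\succ0 .$$
Write $X_i=TD_iT^T$ with $D_i$ diagonal, and put $W=\varepsilon T^{-T}(D_1D_2)^{-1/2}T^{-1}\succ0$. This is a scaling of Nesterov–Todd type [17], and $H=-WGW$.

Thus $GH=-(GW)^2$, where $GW$ is similar to a symmetric matrix. Also $\mathcal L_WG+\mathcal L_{W^{-1}}H=0$, so Lemma 2.3(b) applies. ∎

The following construction will supply elements of $\mathcal K\setminus\mathcal P$.

**Lemma 2.5.** *Let $T\in\mathbb R^{r\times r}$ be lower triangular with $T+T^T\succeq0$. If $G,H\in\mathbb S^r$ satisfy $H_{ij}=-(TG)_{ij}$ for all $i\le j$, then $(G,H)\in\mathcal K$.*

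*Proof.* Replacing $(T,H)$ by $(T+tI,H-tG)$ and letting $t\downarrow0$, we may assume $T+T^T\succ0$. Let $P=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)$, and let $Q$ be symmetric with $Q_{ij}=\varepsilon^iT_{ij}$ for $i\ge j$. As $\varepsilon\downarrow0$,
$$P^{-1}Q\to T,\qquad P^{-1}(PQ+QP)P^{-1}\to T+T^T.$$
For small $\varepsilon$ we therefore have $PQ+QP\succ0$, and hence $Q\succ0$.

By Lemma 2.3(b), $(G,H^\varepsilon)\in\mathcal K$ for $H^\varepsilon:=-\mathcal L_P^{-1}\mathcal L_QG$. With $N=P^{-1}QG\to TG$, we get for $i\le j$
$$H^\varepsilon_{ij}=-\frac{\varepsilon^iN_{ij}+\varepsilon^jN_{ji}}{\varepsilon^i+\varepsilon^j}\to-(TG)_{ij}.$$
Since $\mathcal K$ is closed, the claim follows. ∎

## 3. Paratingent cone and B-subdifferential

Fix $(\bar X,\bar Y)\in\mathcal C$. After an orthogonal change of basis in each block, there is a partition $(\alpha,\beta,\gamma)$ of the indices such that
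$$\bar X=\operatorname{diag}(D_\alpha,0,0),\qquad \bar Y=\operatorname{diag}(0,0,D_\gamma),$$
with $D_\alpha,D_\gamma$ diagonal and positive definite. All matrices in this section respect the block pattern of $\mathbb S$.

Let $\beta_j$ be the part of $\beta$ in block $j$, so that $\delta=\max_j|\beta_j|$. Then $G_{\beta\beta}$ lies in $\mathbb B:=\prod_j\mathbb S^{|\beta_j|}$ and has components $G_j:=G_{\beta_j\beta_j}$. Define $\mathbb E:=\{(G,H):\mathcal L_{\bar Y}G+\mathcal L_{\bar X}H=0\}$. Explicitly, $(G,H)\in\mathbb E$ means

$$H_{\alpha\alpha}=0,\quad H_{\alpha\beta}=0,\quad G_{\beta\gamma}=0,\quad G_{\gamma\gamma}=0,\quad G_{\alpha\gamma}D_\gamma+D_\alpha H_{\alpha\gamma}=0. \tag{5}$$

We need local coordinates $\xi=(\Omega,A,B,X',Y')$. Here $\Omega$ is skew-symmetric with zero $\alpha\alpha$, $\beta\beta$ and $\gamma\gamma$ parts, $A$ and $B$ are symmetric, and $X',Y'\in\mathbb B$. Put

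$$\Psi(\xi):=\big(e^\Omega\operatorname{diag}(A,X',0)e^{-\Omega},\ e^\Omega\operatorname{diag}(0,Y',B)e^{-\Omega}\big),\qquad\bar\xi:=(0,D_\alpha,D_\gamma,0,0).$$

The derivative $\mathcal J\Psi(\bar\xi)$ sends $(\Omega,A,B,X',Y')$ to the pair $(G,H)$ with diagonal parts $(A,X',0)$ and $(0,Y',B)$, with $G_{\beta\gamma}=0$ and $H_{\alpha\beta}=0$, and with

$$G_{\alpha\beta}=-D_\alpha\Omega_{\alpha\beta},\quad G_{\alpha\gamma}=-D_\alpha\Omega_{\alpha\gamma},\quad H_{\alpha\gamma}=\Omega_{\alpha\gamma}D_\gamma,\quad H_{\beta\gamma}=\Omega_{\beta\gamma}D_\gamma. \tag{6}$$

It is therefore an isomorphism onto $\mathbb E$, and $\dim\mathbb E=\dim\mathbb S+\dim\mathbb B$.

The *paratingent cone* of $\mathcal C$ at a point $p$ consists of all limits of $(p_k-p_k')/t_k$, where $p_k,p'_k\to p$ in $\mathcal C$ and $t_k\downarrow0$. It is contained in $\mathcal P$, and it equals $\mathcal P$ at $p=0$.

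**Lemma 3.1.** *The paratingent cone of $\mathcal C$ at $(\bar X,\bar Y)$ is $\{(G,H)\in\mathbb E:(G_{\beta\beta},H_{\beta\beta})\in\mathcal P\}$.*

*Proof.* By (6), the mapping $(\Omega,A,B,Z')\mapsto e^\Omega\operatorname{diag}(A,Z',-B)e^{-\Omega}$ has invertible derivative at $(0,D_\alpha,D_\gamma,0)$. So it is a local diffeomorphism onto a neighborhood of $\bar X-\bar Y$.

Every $(X,Y)\in\mathcal C$ equals $(\Pi(X-Y),\Pi(Y-X))$. Hence $\Psi$ maps a neighborhood of $\bar\xi$ in $\{\xi:(X',Y')\in\mathcal C\}$ homeomorphically onto a neighborhood of $(\bar X,\bar Y)$ in $\mathcal C$. Since $\Psi$ is $C^1$ and $\mathcal J\Psi(\bar\xi)$ is injective, this derivative maps the paratingent cone of the first set onto that of the second. ∎

We next describe $\partial_B\Phi(\bar X,\bar Y)$ on $\mathbb E$. The description refines [3, Proposition 4.1] so that the case of equality can be analyzed, and we prove it directly.

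**Proposition 3.1.** *Let $\mathcal W\in\partial_B\Phi(\bar X,\bar Y)$. Then*

$$\mathcal L_{\bar X+\bar Y}\mathcal W(G,H)=\mathcal L_{\bar Y}G+\mathcal L_{\bar X}H\qquad\text{for all }G,H\in\mathbb S. \tag{7}$$

*Moreover, there are $\mathcal A_j\in\mathfrak A_{|\beta_j|}$ such that, for all $(G,H)\in\mathbb E$, the matrix $\mathcal W(G,H)$ vanishes outside its $\beta\beta$ part and*

$$\mathcal W(G,H)_j=G_j+H_j-\mathcal A_j(G_j,H_j). \tag{8}$$

*Proof.* It suffices to treat one block. First note that $\Phi$ is not differentiable where $C(X,Y)$ is singular. Indeed, for a unit vector $e$ with $Xe=Ye=0$,

$$e^TC(X,Y+tee^T)e=|t|. \tag{9}$$

Hence $\mathcal W=\lim\mathcal J\Phi(X^k,Y^k)$ with $(X^k,Y^k)\to(\bar X,\bar Y)$ and $C^k:=C(X^k,Y^k)\succ0$. Since $C^k\to\bar X+\bar Y$, formula (4) gives (7). The kernel of $\mathcal L_{\bar X+\bar Y}$ consists of the matrices supported on $\beta\beta$, so only (8) remains.

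Put $\kappa=\alpha\cup\gamma$. The spectral projection of $C^k$ for its $|\beta|$ smallest eigenvalues converges to the coordinate projection on $\beta$. After conjugation by orthogonal matrices tending to $I$, which does not change $\mathcal W$, we may thus assume $C^k_{\kappa\beta}=0$.

Drop the index $k$, and put $U=XC^{-1}$ and $V=YC^{-1}$. The matrix $\binom UV$ has orthonormal columns. Its column $i$ tends to $\binom{e_i}0$ for $i\in\alpha$, and to $\binom0{e_i}$ for $i\in\gamma$. Orthogonality gives $U_{\alpha\beta}\to0$ and $V_{\gamma\beta}\to0$.

Let $(G,H)\in\mathbb E$ and $S=\mathcal L_C^{-1}(\mathcal L_XG+\mathcal L_YH)$. We have $X_{\beta\kappa}=C_{\beta\beta}(U_{\kappa\beta})^T$ and $Y_{\beta\kappa}=C_{\beta\beta}(V_{\kappa\beta})^T$. With (5), this yields
$$\mathcal L_{C_{\beta\beta}}S_{\beta\beta}=\mathcal L_{X_{\beta\beta}}G_{\beta\beta}+\mathcal L_{Y_{\beta\beta}}H_{\beta\beta}+C_{\beta\beta}N+N^TC_{\beta\beta},$$
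where $N=(U_{\alpha\beta})^TG_{\alpha\beta}+(V_{\gamma\beta})^TH_{\gamma\beta}\to0$. In an eigenbasis of $C_{\beta\beta}$ one sees that
$$\|\mathcal L_{C_{\beta\beta}}^{-1}(C_{\beta\beta}N+N^TC_{\beta\beta})\|\le2\|N\|.$$
Finally, $C_{\beta\beta}^2=(X^2+Y^2)_{\beta\beta}\succeq X_{\beta\beta}^2+Y_{\beta\beta}^2$. By Lemma 2.1 the operators $\mathcal A_{X_{\beta\beta},Y_{\beta\beta},C_{\beta\beta}}$ have a cluster point in $\mathfrak A_{|\beta|}$, and it satisfies (8). ∎

The threshold for monotone problems comes from the next lemma, which is proved in the appendix.

**Lemma 3.2.** *Let $r\le3$ and $\mathcal A\in\mathfrak A_r$. If $\mathcal A(G,H)=G+H$ and $\langle G,H\rangle=0$, then $(G,H)\in\mathcal P$.*

**Proposition 3.2.** *Suppose that $\sum_it_i\mathcal W_i(G,H)=0$, where $\mathcal W_i\in\partial_B\Phi(\bar X,\bar Y)$, $t_i>0$ and $\sum_it_i=1$.*

(a) *We have $(G,H)\in\mathbb E$ and $\langle G_j,H_j\rangle\le0$ for every $j$.*

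(b) *If $\langle G_{\beta\beta},H_{\beta\beta}\rangle\ge0$, then $\mathcal W_i(G,H)=0$ for every $i$. If in addition $\delta\le3$, then $(G_{\beta\beta},H_{\beta\beta})\in\mathcal P$.*

*Proof.* By (7), $(G,H)\in\mathbb E$. By (8), $G_j+H_j=\sum_it_i\mathcal A_{ij}(G_j,H_j)$ with $\mathcal A_{ij}\in\mathfrak A_{|\beta_j|}$. Hence
$$\|G_j+H_j\|^2\le\sum_it_i\|\mathcal A_{ij}(G_j,H_j)\|^2\le\|G_j\|^2+\|H_j\|^2,$$
which proves (a).

Under the hypothesis of (b), every $\langle G_j,H_j\rangle$ is zero, so equality holds throughout. Strict convexity of the squared norm gives $\mathcal A_{ij}(G_j,H_j)=G_j+H_j$ for all $i,j$. Now apply Proposition 3.1 and Lemma 3.2. ∎

## 4. Nonsingularity conditions

Let $\bar w$ solve (2), and use the notation of section 3 for $(\bar X,\bar Y)=(g(\bar x),\bar Y)$. Abbreviate $L'=\mathcal J_xL(\bar w)$, $h'=\mathcal Jh(\bar x)$ and $g'=\mathcal Jg(\bar x)$. For $v=(d,\nu,H)\in\mathbb X\times\mathbb R^m\times\mathbb S$, write $G=g'd$ and $\pi(v)=(G_{\beta\beta},H_{\beta\beta})$. Define the subspace
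$$\Lambda:=\{v:\ L'd+h'^*\nu-g'^*H=0,\ \ h'd=0,\ \ (G,H)\in\mathbb E\}.$$

Only $Y$ varies in (9), so $E$ is differentiable exactly where $C(g(x),Y)\succ0$. Consequently each element of $\partial_BE(\bar w)$ has the form

$$v\mapsto\big(L'd+h'^*\nu-g'^*H,\ h'd,\ \mathcal W(G,H)\big)\quad\text{with }\mathcal W\in\partial_B\Phi(\bar X,\bar Y). \tag{10}$$

We begin with a version of Kummer's criterion [14].

**Lemma 4.1.** *Condition (S) holds if and only if no nonzero $v\in\Lambda$ has $\pi(v)\in\mathcal P$. In that case $E_{\rm NR}$ is injective near $\bar w$.*

*Proof.* On $\mathbb X\times\mathbb R^m\times\mathcal C$ consider
$$\Theta(d,\nu,X,Y):=\big(L'd+h'^*\nu-g'^*(Y-\bar Y),\ h'd,\ \bar X+g'd-X\big).$$
Solving the linearization of (3) with perturbation $p$ amounts to solving $\Theta=p$. Thus (S) says that $\Theta$ has a Lipschitz local inverse at $(0,0,\bar X,\bar Y)$.

The mapping $(X,Y)\mapsto X-Y$ is a homeomorphism of $\mathcal C$ onto $\mathbb S$. By invariance of domain, (S) is therefore equivalent to a local estimate $\|\Theta(z)-\Theta(z')\|\ge c\|z-z'\|$ with $c>0$. Since $\Theta$ is the restriction of an affine mapping, the estimate fails exactly when its linear part annihilates a nonzero $(d,\nu,G,H)$ with $(G,H)$ in the paratingent cone. Lemma 3.1 gives the first claim.

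Suppose that $E_{\rm NR}(w_k)=E_{\rm NR}(w_k')$ for distinct points $w_k,w'_k\to\bar w$, and let $Z_k\to0$ be the common last component. Both $(g(x_k)-Z_k,Y_k-Z_k)$ and $(g(x'_k)-Z_k,Y'_k-Z_k)$ lie in $\mathcal C$. By Lemma 3.1, any cluster point $v$ of $(w_k-w'_k)/\|w_k-w_k'\|$ satisfies $v\in\Lambda$ and $\pi(v)\in\mathcal P$. So (S) fails. ∎

Without a slack variable, an operator of the form (10) need not belong to $\partial_BE(\bar w)$. The next result shows that enough of them do.

**Proposition 4.1.** *Assume (B), and put $\sigma=\beta\cup\gamma$. Then*

$$g'\mathbb X+\{G\in\mathbb S:G_{\sigma\sigma}=0\}=\mathbb S, \tag{11}$$

*and no nonzero $v\in\Lambda$ has $\pi(v)\in\mathcal K$. In particular, (S) holds.*

*Proof.* We first make an observation. Let $v\in\Lambda$. Suppose that $\xi_k\to\bar\xi$ and $x_k\to\bar x$ satisfy

$$\Psi(\xi_k)=(g(x_k),Y_k),\qquad C(X'_k,Y'_k)\succ0,\qquad\mathcal J\Phi(X'_k,Y'_k)\pi(v)\to0 \tag{12}$$

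for some $Y_k$. We claim that $v=0$. Near $\bar\xi$ we have
$$\Phi(\Psi(\xi))=e^\Omega\operatorname{diag}(0,\Phi(X',Y'),0)e^{-\Omega}.$$
Differentiate this at $\xi_k$ in the direction $\eta$ defined by $\mathcal J\Psi(\bar\xi)\eta=(G,H)$. The derivative of the right side tends to zero, by (12) and because $\Phi(X'_k,Y'_k)\to0$. The derivatives of $\Phi$ are bounded, so $\mathcal J\Phi(g(x_k),Y_k)(G,H)\to0$. Hence $\mathcal JE(x_k,\bar\mu,Y_k)v\to0$, and (B) gives $v=0$.

If (11) failed, there would be a nonzero $H$ supported on $\sigma\sigma$ with $g'^*H=0$. Then $v=(0,0,H)\in\Lambda$. Take $x_k=\bar x$ and $\xi_k=(0,D_\alpha,D_\gamma,0,I/k)$. Since $\mathcal J\Phi(0,I/k)(0,H_{\beta\beta})=0$, condition (12) holds. This contradiction proves (11).

Now let $v\in\Lambda$ with $\pi(v)\in\mathcal K$. By the definition of $\mathcal K$, there are $(X'_k,Y'_k)\to0$ satisfying the last two conditions in (12). Consider the equation
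$$g(x)-e^\Omega\operatorname{diag}(A,X',0)e^{-\Omega}=0.$$
By (6) and (11), its partial derivative in $(x,\Omega,A)$ is onto at $(x,\Omega,A,X')=(\bar x,0,D_\alpha,0)$. The implicit function theorem gives solutions $(x_k,\Omega_k,A_k)\to(\bar x,0,D_\alpha)$ for $X'=X_k'$. Then $\xi_k=(\Omega_k,A_k,D_\gamma,X'_k,Y'_k)$ satisfies (12), so $v=0$.

Finally, (S) follows from $\mathcal P\subseteq\mathcal K$ and Lemma 4.1. ∎

**Proposition 4.2.** *Conditions (B) and (H) are equivalent.*

*Proof.* Under (H), $\|\mathcal JE(w)v\|\ge c\|v\|$ with a fixed $c>0$ at all points of differentiability near $\bar w$. This gives (B).

Assume (B). Let $\mathcal O$ be a product of open balls around $\bar x$ and $(\bar\mu,\bar Y)$, and let $\mathcal D\subseteq\mathcal O$ be the set where $E$ is differentiable. If $\mathcal O$ is small, $\det\mathcal JE$ is continuous and nonzero on $\mathcal D$.

We show that $\mathcal D$ is connected. By (11) there is $d$ with $(g'd)_{\sigma\sigma}=I$. Then $g(x_0)\succ0$ for $x_0=\bar x+td$ and small $t>0$. The set
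$$\{(x,\mu,Y)\in\mathcal O:\ x=x_0\ \text{ or }\ \det Y\ne0\}$$
is contained in $\mathcal D$ and dense in $\mathcal O$. It is path connected, because from any of its points one can move $x$ to $x_0$. Hence $\mathcal D$ is connected. Thus $\det\mathcal JE$ has a constant sign $s$ on $\mathcal D$, and by (B) every element of $\partial_BE(\bar w)$ has a determinant of sign $s$.

To compute the index we use the matrix version of a family of Kanzow and Kleinmichel [13],
$$\Phi_\tau(X,Y):=X+Y-\big((1-\tau)(X^2+Y^2)+\tau(X-Y)^2\big)^{1/2},\qquad0\le\tau\le1.$$
Here $\Phi_0=\Phi$ and $\Phi_1=2\Phi_{\rm NR}$. For every $\tau$, the equation $\Phi_\tau(X,Y)=0$ means $X+Y\succeq0$ and $XY+YX=0$. So the corresponding homotopy of $E$ has a fixed zero set.

By Proposition 4.1 and Lemma 4.1, the endpoint $\tau=1$ of this homotopy is injective near $\bar w$. Therefore $\bar w$ is an isolated zero of $E$ with index $\pm1$. The set $E(\mathcal O\setminus\mathcal D)$ has measure zero. Computing the degree at a small value outside this set shows that the index is a nonnegative multiple of $s$, so it equals $s$. Since $E$ is semismooth, Lemma 2.2 gives (H). ∎

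For the converse implications we use the bilinear form
$$q(\tilde d,d):=\langle\tilde d,L'd\rangle+2\operatorname{tr}\big(\bar Y(g'\tilde d)\bar X^\dagger(g'd)\big),$$
where $\bar X^\dagger$ is the Moore–Penrose inverse. The second term is the curvature term of [23]. It is symmetric and positive semidefinite.

For $v,\tilde v\in\Lambda$, the definition of $\Lambda$ and (5) give
$$\langle\tilde d,L'd\rangle=\langle\tilde G,H\rangle=\langle\tilde G_{\beta\beta},H_{\beta\beta}\rangle-2\langle\tilde G_{\alpha\gamma},D_\alpha^{-1}G_{\alpha\gamma}D_\gamma\rangle,$$
that is,

$$q(\tilde d,d)=\langle\tilde G_{\beta\beta},H_{\beta\beta}\rangle. \tag{13}$$

We need monotonicity only in the weak form

$$q(d,d)\ge0\quad\text{whenever }\ h'd=0,\ \ (g'd)_{\beta\gamma}=0,\ \ (g'd)_{\gamma\gamma}=0. \tag{14}$$

It holds in particular if $\langle d,L'd\rangle\ge0$ for all $d$.

**Theorem 4.1.** *Let $F$ be $C^1$, let $h$ and $g$ be $C^2$, and let $\bar w$ be any solution of (2). Then*
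$$\mathrm{(C)}\Rightarrow\mathrm{(H)}\Leftrightarrow\mathrm{(B)}\Rightarrow\mathrm{(S)}.$$
*If (14) holds, then (C), (H) and (B) are equivalent. All four conditions are equivalent in each of the following cases:*

(i) *$\mathcal JF(\bar x)$ is self-adjoint, as it is at every KKT point of (1);*

(ii) *(14) holds and $\delta\le3$;*

(iii) *$\delta\le1$.*

*Proof.* The first chain follows from Clarke's inverse function theorem [6] and Propositions 4.1 and 4.2.

For the rest, let $v$ be annihilated by an element $\sum_it_iV_i$ of $\partial E(\bar w)$, where $V_i\in\partial_BE(\bar w)$, $t_i>0$ and $\sum_it_i=1$. By (10) and Proposition 3.2(a),

$$v\in\Lambda,\qquad\langle G_j,H_j\rangle\le0\quad\text{for all }j. \tag{15}$$

To obtain (C) we must show that $v=0$.

If (14) holds, then $\langle G_{\beta\beta},H_{\beta\beta}\rangle\ge0$ by (13). Proposition 3.2(b) gives $V_1v=0$, so (B) implies (C). If also $\delta\le3$, the same proposition gives $\pi(v)\in\mathcal P$. Then (S) implies (C) by Lemma 4.1, which proves (ii).

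In case (iii) the $G_j$ and $H_j$ are scalars with $G_jH_j\le0$. Thus $\pi(v)\in\mathcal P$ by Lemma 2.4(a), and again (S) implies (C).

In case (i), assume (S). Since $\{0\}\times\mathbb B\subseteq\mathcal P$, Lemma 4.1 shows that the first component of $\pi$ is injective on $\Lambda$. The space $\mathbb E$ has codimension $\dim\mathbb S-\dim\mathbb B$, so counting equations gives $\dim\Lambda\ge\dim\mathbb B$. Hence $\pi$ maps $\Lambda$ bijectively onto the graph of a linear operator $\mathcal R:\mathbb B\to\mathbb B$. This operator plays the role of Robinson's Schur complement [22].

The form $q$ is symmetric, so $\mathcal R$ is self-adjoint by (13). By Lemmas 2.4(a) and 4.1, it has no eigenvalue in $(-\infty,0]$. Thus $\mathcal R$ is positive definite. Now (15) forces $G_{\beta\beta}=0$, and so $v=0$. ∎

*Remark* 4.1. The slack reformulation used in [3] is itself a problem of the form (1), so case (i) applies to it. The implication (B) $\Rightarrow$ (S) has no NR analogue at general KKT points. For $\min\{-x^2/2:x\ge0\}$ we have $E_{\rm NR}(x,y)=(-x-y,\min\{x,y\})$. Both limiting Jacobians at the origin are nonsingular, but $v=(1,-1)$ violates the criterion of Lemma 4.1.

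We now show that the bounds on $\delta$ cannot be raised, even for linear complementarity problems. Given $(\bar X,\bar Y)\in\mathcal C$ and a linear operator $\mathcal M$ on $\mathbb S$, take

$$\mathbb X=\mathbb S,\qquad m=0,\qquad g(X)=X,\qquad F(X)=\bar Y+\mathcal M(X-\bar X). \tag{16}$$

Then $\bar w=(\bar X,\bar Y)$ solves (2), and $L'=\mathcal M$.

**Theorem 4.2.** *Let $(\bar X,\bar Y)\in\mathcal C$ have defect $\delta$, and consider (16).*

(i) *If $\delta\ge2$, there is an $\mathcal M$ for which (S) holds and (B) fails.*

(ii) *If $\delta\ge4$, there is a monotone $\mathcal M$ for which (S) holds, every element of $\partial E_{\rm NR}(\bar w)$ is nonsingular, and (B) fails.*

(iii) *If $\mathbb S=\mathbb S^2$ and $\bar X=\bar Y=0$, there is an $\mathcal M$ for which (B) holds and (C) fails.*

*Proof.* In (i) and (ii) we give matrices $T,G,H$ as in Lemma 2.5. We place them on a subset of a largest $\beta_j$ and extend them by zeros. The hypothesis of that lemma is preserved, so $(G,H)\in\mathbb E$ and $(G_{\beta\beta},H_{\beta\beta})\in\mathcal K$. If $\mathcal MG=H$, then (B) fails by Proposition 4.1. On the other hand, by Lemmas 3.1 and 4.1, (S) holds provided that

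$$(U,\mathcal MU)\in\mathcal P\ \Longrightarrow\ U=0\qquad(U\in\mathbb S). \tag{17}$$

(i) Take
$$T=\begin{bmatrix}1&0\\2&1\end{bmatrix},\quad G=\begin{bmatrix}0&1\\1&-1\end{bmatrix},\quad H=-\begin{bmatrix}0&1\\1&1\end{bmatrix},\quad R=\frac1{\sqrt5}\begin{bmatrix}1&2\\-2&1\end{bmatrix}.$$
Extend $R$ by the identity, and put $\mathcal MU=RUR^T$. Such operators are familiar in semidefinite complementarity theory; see [10]. We have $\mathcal MG=H$ and $R+R^T\succ0$.

Suppose that $U\ne0$ and $(U,\mathcal MU)\in\mathcal P$. The range of $U$ is invariant under $URUR^T$. By Lemma 2.4(b), it contains a real eigenvector $z$ with eigenvalue $\lambda\le0$. For $u=UR^Tz$ we obtain $u^TRu=\lambda z^TRz\le0$, so $u=0$. Then $R^Tz\in\ker U$ is orthogonal to $z$, which contradicts $z^TRz>0$. This proves (17).

(ii) Take
$$T=\begin{bmatrix}1&0&0&0\\2&1&0&0\\2&2&1&0\\2&2&2&1\end{bmatrix},\quad G=\begin{bmatrix}0&0&1&0\\0&0&-1&1\\1&-1&0&-1\\0&1&-1&0\end{bmatrix},\quad H=-\begin{bmatrix}0&0&1&0\\0&0&1&1\\1&1&0&1\\0&1&1&0\end{bmatrix}.$$
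All entries of $T+T^T$ equal $2$, and $H_{ij}=-(TG)_{ij}$ for $i\le j$. Moreover $\langle G,H\rangle=0$, $\|G\|^2=8$ and $\det G=\det H=1$. So the $4\times4$ matrix $GH$ is invertible with trace zero, and it has an eigenvalue outside $(-\infty,0]$. This eigenvalue persists after extension by zeros. Define
$$\mathcal MU:=U-\tfrac18\langle G,U\rangle G+\tfrac18\big(\langle G,U\rangle H-\langle H,U\rangle G\big).$$
Then $\mathcal MG=H$ and $\langle U,\mathcal MU\rangle=\|U\|^2-\frac18\langle G,U\rangle^2\ge0$, with equality only for multiples of $G$.

If $(U,\mathcal MU)\in\mathcal P$, then $\langle U,\mathcal MU\rangle\le0$ by Lemma 2.4(b), so $U=tG$. The same lemma, applied to the product $t^2GH$, gives $t=0$. This proves (17).

Next let $(U,U')$ be annihilated by an element of $\partial E_{\rm NR}(\bar w)$, and put $Z=U-U'$. Then $U'=\mathcal MU$ and $U=\sum_it_i\mathcal V_iZ$, a convex combination with $t_i>0$ and $\mathcal V_i\in\partial_B\Pi(\bar X-\bar Y)$. Equivalently,
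$$U+U'=\sum_it_i(2\mathcal V_iZ-Z).$$
Each $2\mathcal V_iZ-Z$ has norm at most $\|Z\|$, because $2\Pi-\mathrm{id}$ is nonexpansive. Monotonicity gives $\|U+U'\|\ge\|Z\|$. By strict convexity, $U=\mathcal V_1Z$.

Thus $(U,U')=(\mathcal V_1Z,\mathcal V_1Z-Z)$ is a limit of difference quotients of the $\mathcal C$-valued mapping $(\Pi,\Pi-\mathrm{id})$. It lies in $\mathcal P$, and it is zero by (17).

(iii) Let $\mathcal MU=RUR^T$ with $R=\frac12\left[\begin{smallmatrix}1&\sqrt3\\-\sqrt3&1\end{smallmatrix}\right]$. Identify $\left[\begin{smallmatrix}a+b&c\\c&a-b\end{smallmatrix}\right]$ with $(a,z)\in\mathbb R\times\mathbb C$, where $z=b+ic$. Then $\det(a,z)=a^2-|z|^2$, and with $\rho=e^{-2\pi i/3}$,
$$\tfrac12\mathcal L_{(a,z)}(a',z')=\big(aa'+\operatorname{Re}(\bar zz'),\ az'+a'z\big),\qquad\mathcal M(a,z)=(a,\rho z).$$

*Step 1: (B) holds.* Let $C=C(X,Y)\succ0$, $P=C-Y$ and $Q=C-X$. By (4),
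$$|\det\mathcal JE(X,Y)|=\frac{|\Delta|}{\det(\frac12\mathcal L_C)},\qquad\Delta:=\det\big(\tfrac12\mathcal L_Q+\tfrac12\mathcal L_P\mathcal M\big).$$
By homogeneity and Lemma 2.3(a), we may write $P=s(1,u)$ and $Q=t(1,v)$ with $s,t\ge0$, $s+t=1$ and $|u|,|v|\le1$. We take $u=0$ if $s=0$, and $v=0$ if $t=0$. The condition $PQ+QP\succeq0$ gives $|u+v|\le1+\operatorname{Re}(\bar uv)$. Squaring yields

$$(\operatorname{Im}\bar uv)^2\le(1-|u|^2)(1-|v|^2). \tag{18}$$

Put $p_1=s(1-|u|^2)$, $p_2=t(1-|v|^2)$ and $p_3=st|u-v|^2$, so that $\det(P+Q)=p_1+p_2+p_3$. Taking a Schur complement and expanding gives
$$\begin{aligned}\Delta&=|t+s\rho|^2-\operatorname{Re}\big[(t\bar v+s\rho\bar u)(tv+su)(t+s\bar\rho)\big]\\&=c_1p_1+c_2p_2+\tfrac14p_3-\tfrac{\sqrt3}2\,st\operatorname{Im}(\bar uv),\end{aligned}$$
where $c_1=s^2-st/2+t/4$ and $c_2=t^2-st/2+s/4$. By (18), the last term has modulus at most $\frac12\sqrt{3st}\sqrt{p_1p_2}$.

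Since $st\le1/4$, the quadratic form $c_1y_1^2+c_2y_2^2-\frac12\sqrt{3st}\,y_1y_2$ has trace $\frac54-3st\in[\frac12,\frac54]$ and determinant
$$c_1c_2-\tfrac3{16}st=\tfrac14(1-3st)^2\ge\tfrac1{64}.$$
Its least eigenvalue is therefore at least $1/80$, and $\Delta\ge\det(P+Q)/80$.

Also $C\preceq2(P+Q)$, so $\det(\frac12\mathcal L_C)=\frac12\operatorname{tr}C\,\det C\le8\det(P+Q)$. Hence $|\det\mathcal JE|\ge1/640$ at all points of differentiability, which proves (B).

*Step 2: (C) fails.* Let $G=(0,1+i\sqrt3)$ and $H=\mathcal MG=(0,1-i\sqrt3)$. Here $E(X,Y)=(\mathcal MX-Y,\Phi(X,Y))$, so it suffices to show that the convex set
$$\Sigma:=\{\mathcal W(G,H):\mathcal W\in\partial\Phi(0,0)\}$$
contains zero.

The function $\Phi$ is symmetric in its arguments and commutes with orthogonal conjugation. Conjugation by a rotation through $\pi/2$ negates $G$ and $H$, and conjugation by $\operatorname{diag}(1,-1)$ interchanges them. So $\Sigma$ is invariant under $(a,z)\mapsto(-a,z)$ and $(a,z)\mapsto(a,\bar z)$. By convexity, $(a,z)\in\Sigma$ implies $(0,\operatorname{Re}z)\in\Sigma$. It remains to find both signs of $\operatorname{Re}z$ in $\Sigma$.

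The element $\mathcal J\Phi(I,0)(G,H)=H$ has $\operatorname{Re}z=1$. For the other sign take
$$X_\varepsilon=\begin{bmatrix}1&-\sqrt3\varepsilon\\-\sqrt3\varepsilon&\varepsilon\end{bmatrix},\qquad Y_\varepsilon=\begin{bmatrix}1&\sqrt3\varepsilon\\\sqrt3\varepsilon&\varepsilon\end{bmatrix},\qquad\varepsilon>0 .$$
Then $C(X_\varepsilon,Y_\varepsilon)=\sqrt2\operatorname{diag}(\sqrt{1+3\varepsilon^2},2\varepsilon)$, and $X_\varepsilon G+Y_\varepsilon H$ has diagonal $(2-6\varepsilon,-8\varepsilon)$. The diagonal of $\mathcal J\Phi(X_\varepsilon,Y_\varepsilon)(G,H)\in\Sigma$ thus tends to $(2-\sqrt2,\,2\sqrt2-2)$ as $\varepsilon\downarrow0$. Its coordinate $\operatorname{Re}z$ tends to $(4-3\sqrt2)/2<0$. Hence $0\in\Sigma$. ∎

## 5. Conclusions

For the NLSDP, strong regularity of any KKT point is equivalent to each of the FB conditions (C), (H) and (B). By [20], the semismooth Newton method for the FB system therefore converges locally and superlinearly at every strongly regular KKT point, whether or not it is a minimizer. The rate is quadratic when the data have locally Lipschitz second derivatives.

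For variational inequalities, the equivalence holds up to defect one in general and up to defect three under monotonicity. Beyond these bounds, the FB system can have singular limiting Jacobians at a strongly regular solution.

## Appendix

*Proof of Lemma 3.2.*

*Step 1: a factorization of $G$ and $H$.* Put $S=G+H$. Then $\|S\|=\|(G,H)\|$, and $\|\mathcal A\|_2\le1$ gives
$$\|\mathcal A^*S-(G,H)\|^2=\|\mathcal A^*S\|^2-\|S\|^2\le0 .$$
Write $\mathcal A=\lim\mathcal A_{X_k,Y_k,Z_k}$ and $W_k=\mathcal L_{Z_k}^{-1}S$. We have just shown that $\mathcal L_{X_k}W_k\to G$ and $\mathcal L_{Y_k}W_k\to H$. With $P_k=Z_k-Y_k$ and $Q_k=Z_k-X_k$, it follows that $\mathcal L_{P_k}W_k\to G$ and $\mathcal L_{Q_k}W_k\to H$. Define
$$N_k=P_k+Q_k\succ0,\qquad K_k=(P_k-Q_k)N_k^{-1},\qquad M_k=N_kW_k.$$

By Lemma 2.3(a), $(P_k-Q_k)^2\preceq N_k^2$, so $\|K_k\|_2\le1$. The sequence
$$M_k=\big(2I-X_kZ_k^{-1}-Y_kZ_k^{-1}\big)Z_kW_k$$
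is bounded too. Indeed, $X_kZ_k^{-1}$ and $Y_kZ_k^{-1}$ are contractions. Also, in an eigenbasis of $Z_k$ with eigenvalues $z_i$, the entries of $Z_kW_k$ are $z_iS_{ij}/(z_i+z_j)$.

The matrices $\hat K_k=N_k^{-1/2}K_kN_k^{1/2}$ and $\hat M_k=N_k^{-1/2}M_kN_k^{1/2}$ are symmetric with bounded spectra, so they are bounded. Pass to a subsequence along which the four sequences have limits $K,M,\hat K,\hat M$.

Every word in $K,M$ has the same trace as the corresponding word in $\hat K,\hat M$. The matrices $K$ and $\hat K$ have the same spectrum, which lies in $[-1,1]$. Moreover,
$$G=A+A^T,\qquad H=B+B^T,\qquad\text{where }A=\tfrac12(I+K)M,\quad B=\tfrac12(I-K)M.$$
From $\langle G,H\rangle=2\operatorname{tr}(A^TB)+2\operatorname{tr}(AB)$ we obtain

$$0=\operatorname{tr}\big(M^T(I-K^TK)M\big)+\operatorname{tr}\big((I+\hat K)\hat M(I-\hat K)\hat M\big). \tag{19}$$

Both terms are nonnegative, so both vanish. In particular,

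$$K^TKM=M,\qquad4A^TB=M^T(K^T-K)M. \tag{20}$$

*Step 2: $A^TB=0$.* Since $K$ is a contraction, $Kz=\pm z$ implies $K^Tz=\pm z$. Let $V_0$ be the orthogonal complement of $\ker(K-I)+\ker(K+I)$, and let $\Pi_0$ be the orthogonal projection onto $V_0$. Then $\Pi_0$ commutes with $K$ and $K^T$, and $K^T-K=\Pi_0(K^T-K)\Pi_0$.

By (20), the range of $\Pi_0M$ lies in
$$V_1:=\{z\in V_0:K^TKz=z\}.$$
No nonzero subspace of $V_1$ is invariant under $K$. Such a subspace would contain an eigenvector, because $K$ has real spectrum. Its eigenvalue would be $\pm1$, which is impossible in $V_0$.

Suppose that $A^TB\ne0$. By (20) this matrix is skew-symmetric, so its rank is at least two. Hence $\dim V_1\ge\operatorname{rank}\Pi_0M\ge2$. Also $V_1\ne V_0$, since $V_0$ is invariant. As $r\le3$, we must have $r=3$ and $V_0=\mathbb R^3$, and $V_1$ is a plane equal to the range of $M$.

It follows that $I\pm\hat K\succ0$, so the second term in (19) forces $\hat M=0$. Let $\mathfrak J$ be the algebra spanned by the words in $K,M$ that contain $M$. All its elements, and hence all their powers, have trace zero. So they are nilpotent.

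By Levitzki's theorem [21], a semigroup of nilpotent matrices can be put simultaneously in strictly triangular form. Hence the ranges of the elements of $\mathfrak J$ span a proper subspace of $\mathbb R^3$. This subspace is invariant under $K$ and contains the plane $V_1$, so it equals $V_1$. This contradiction proves $A^TB=0$.

*Step 3: conclusion.* Let $V$ be the range of $A$. The range of $B$ lies in $V^\perp$. If $V$ or $V^\perp$ is zero, then $G=0$ or $H=0$, and Lemma 2.4(a) applies.

Otherwise one of the two subspaces is a line. The cone $\mathcal P$ is invariant under interchanging $G$ and $H$, so we may assume that this line is $V^\perp$. In an orthonormal basis adapted to $V\oplus V^\perp$,
$$G=\begin{bmatrix}G_{11}&a\\a^T&0\end{bmatrix},\qquad H=\begin{bmatrix}0&b\\b^T&H_{22}\end{bmatrix},\qquad 2a^Tb=\langle G,H\rangle=0 .$$
An arbitrarily small change of $(a,b)$ makes $a^Tb<0$. Since $\mathcal P$ is closed, it suffices to treat that case. Then
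$$D:=I-\frac{bb^T}{b^Tb}-\frac{aa^T}{a^Tb}$$
is positive definite and $a+Db=0$. Thus $(G,H)$ satisfies (5) at the complementary pair $(\operatorname{diag}(D,0),\operatorname{diag}(0,1))$, for which $\beta=\emptyset$. By Lemma 3.1, $(G,H)$ lies in the paratingent cone at that pair, and therefore in $\mathcal P$. ∎

## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Primal-dual interior-point methods for semidefinite programming: Convergence rates, stability and numerical results*, SIAM J. Optim., 8 (1998), pp. 746–768.

[2] C. Bao, C. Ding, F. Feng, and J. Li, *Stratification for nonlinear semidefinite programming*, arXiv:2601.08362, 2026.

[3] S. Bi, S. Pan, and J.-S. Chen, *Nonsingularity conditions for the Fischer–Burmeister system of nonlinear SDPs*, SIAM J. Optim., 21 (2011), pp. 1392–1417.

[4] Z. X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim., 19 (2008), pp. 370–396.

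[5] L. Chen, R. Chen, D. Sun, and L. Zhang, *Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming*, arXiv:2408.08232, 2024.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] F. Facchinei, A. Fischer, and C. Kanzow, *Regularity properties of a semismooth reformulation of variational inequalities*, SIAM J. Optim., 8 (1998), pp. 850–869.

[8] F. Feng, C. Ding, and X. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814, 2024.

[9] M. S. Gowda, *Inverse and implicit function theorems for H-differentiable and semismooth functions*, Optim. Methods Softw., 19 (2004), pp. 443–461.

[10] M. S. Gowda, Y. Song, and G. Ravindran, *On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems*, Linear Algebra Appl., 370 (2003), pp. 355–368.

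[11] L. Han, S. Bi, and S. Pan, *Nonsingularity of FB system and constraint nondegeneracy in semidefinite programming*, Numer. Algorithms, 62 (2013), pp. 79–113.

[12] A. F. Izmailov and A. S. Kurennoy, *On regularity conditions for complementarity problems*, Comput. Optim. Appl., 57 (2014), pp. 667–684.

[13] C. Kanzow and H. Kleinmichel, *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Comput. Optim. Appl., 11 (1998), pp. 227–251.

[14] B. Kummer, *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization*, J. Optim. Theory Appl., 70 (1991), pp. 561–582.

[15] J. Ma and D. Sun, *The Aubin property for generalized equations over $C^2$-cone reducible sets*, arXiv:2509.14194, version of August 2026.

[16] R. D. C. Monteiro and J.-S. Pang, *On two interior-point mappings for nonlinear semidefinite complementarity problems*, Math. Oper. Res., 23 (1998), pp. 39–60.

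[17] Yu. E. Nesterov and M. J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Math. Oper. Res., 22 (1997), pp. 1–42.

[18] S. Pan, S. Bi, and J.-S. Chen, *Nonsingularity conditions for FB system of reformulating nonlinear second-order cone programming*, Abstr. Appl. Anal., 2013, Article 602735.

[19] J.-S. Pang, D. Sun, and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Math. Oper. Res., 28 (2003), pp. 39–63.

[20] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Math. Oper. Res., 18 (1993), pp. 227–244.

[21] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, New York, 2000.

[22] S. M. Robinson, *Strongly regular generalized equations*, Math. Oper. Res., 5 (1980), pp. 43–62.

[23] D. Sun, *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications*, Math. Oper. Res., 31 (2006), pp. 761–776.

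[24] D. Sun and J. Sun, *Strong semismoothness of the Fischer–Burmeister SDC and SOC complementarity functions*, Math. Program., 103 (2005), pp. 575–581.
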